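# Second-order optimal shrinkage estimation of weighted proportions under a known moment bound

Claude

*Autonomous unpublished manuscript*

## Summary

Goldenshluger & Faraggi (2000) proved that the standard estimator of a weighted proportion, and a shrunken version of it, are asymptotically normal with the efficient variance, uniformly over distributions whose weights are bounded below and have a bounded third moment. We carry this result to second order, assuming a known lower bound on the weights and a known bound on a moment of any order $p>2$. For the proportion above or below a threshold, we construct an estimator with the same uniform limit whose maximum mean squared error is smaller by a term of order $n^{-4/3}$. The coefficient of this term involves the first zero of the Airy function and cannot be improved. The two earlier estimators need at least order $n^{2/3}$ further observations to match it. We also find the best coefficient for estimators whose risk nowhere exceeds the efficient level at this order. For $p=2$, with a continuous weight function and a moment bound that is not too small, the best improvement has order $n^{-6/5}$.

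*Some key words*: Airy function; Deficiency; Importance sampling; Particle size distribution; Second-order minimax estimation; Shrinkage.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ is a random sample from a distribution $F$ on $(0,\infty)$, that $w$ is a known positive, nondecreasing and unbounded function, and that $\Delta$ is a Borel set with indicator $I$. The weighted proportion and its standard estimator are

$$T(F)=\frac{\int wI\,dF}{\int w\,dF},\qquad T_n=\frac{\sum w(X_i)I(X_i)}{\sum w(X_i)}.$$

If the $X_i$ are diameters of spheres and $w(x)=x^3$, then $T(F)$ is the share of volume held by particles in $\Delta$. In simulation, $T_n$ is known as the self-normalised importance sampling estimator of a probability. The mean weight, influence function and efficient variance are

$$\mu_F=\int w\,dF,\qquad \phi_F=\frac{w\{I-T(F)\}}{\mu_F},\qquad \sigma_F^2=\int\phi_F^2\,dF.$$

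We study the risk $R(\hat T_n,F)=E_F\{\hat T_n-T(F)\}^2$ over the class

$$\mathscr F_p=\Big\{F:F(c)=0,\ \int w^p\,dF\le\gamma\Big\}\qquad(c>0).$$

Goldenshluger & Faraggi (2000) proposed the shrinkage estimator

$$\tilde T_n=\frac{T_nF_n(\Delta)}{F_n(\Delta)+\kappa n^{-1}\{1-F_n(\Delta)\}},\tag{1}$$

where $F_n$ is the empirical distribution and $\tilde T_n=T_n$ if $F_n(\Delta)\in\{0,1\}$. Their main result, Theorem 3, says that for fixed $\kappa$ the law of $n^{1/2}\{\tilde T_n-T(F)\}$ approaches $N(0,\sigma_F^2)$ uniformly over $\mathscr F_3$. The same is true of $T_n$, so the theorem does not tell us whether shrinkage gains anything.

We determine how much can be gained. For $p>2$, put $\sigma_*^2=\sup_{\mathscr F_p}\sigma_F^2$. Under a nondegeneracy condition we show that

$$\inf_{\hat T_n}\sup_{F\in\mathscr F_p}R(\hat T_n,F)=\frac{\sigma_*^2}{n}-\frac{\alpha_1(2k)^{2/3}+o(1)}{n^{4/3}},\qquad \alpha_1=2{\cdot}338\ldots.\tag{2}$$

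The constant $k$ is defined in (4), and is positive whenever $\Delta$ or its complement is a half-line. The bound is attained by an estimator that keeps the uniform normal limit. If $k>0$, neither $T_n$ nor $\tilde T_n$ attains it. We derive (2) from a necessary and sufficient condition for a whole family of second-order risk bounds to be attainable.

Agapiou et al. (2017) give nonasymptotic bounds of order $n^{-1}$ for the risk of $T_n$, and Deligiannidis et al. (2024) study importance sampling with unbounded weights. Winsorisation is analysed by Fuller (1991), Ionides (2008) and Orenstein (2018). Lee & Valiant (2020) and van Parys & Zwart (2026) obtain optimal deviation bounds for a mean under moment conditions. To our knowledge, the second term in (2) has not been determined before, even in order.

The closest work in method is the second-order minimax theory of Levit (1980) and Bickel (1981) for a bounded normal mean. We take from that theory the use of a logarithmic derivative as the correction, and from Levit (1985) the link with positive solutions of a Schrödinger equation. Nonparametric second-order results for other models are given by Levit (1990) and Golubev & Levit (1996). The difficulty here is that the boundary of the model is set by a moment that cannot be estimated uniformly over $\mathscr F_p$. We show that, near the least favourable laws, a truncated estimate of $\sigma_F^2$ can be used in its place.

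Section 2 treats the earlier estimators, and § 3 contains the construction and the main results. The constants are evaluated for an example in § 4, and limitations are discussed in § 5. The propositions and theorems are proved in the Appendix.

## 2. The standard estimator

### 2·1. *Least favourable laws*

Except in Theorem 4, we assume that $p>2$ and that the following holds.

*Condition* 1. Both $\Delta$ and its complement meet $(c,\infty)$, and $w(x_0)^p<\gamma$ for some $x_0>c$.

The supremum $\sigma_*^2$ need not be attained in $\mathscr F_p$, so we close the model. Let $\mathscr Y$ be the closure of $\{(w(x),I(x)):x>c\}$ in $\mathbb R\times\{0,1\}$, with coordinates again called $w$ and $I$. Let $\mathscr P$ be the set of laws $P$ on $\mathscr Y$ with $\int w^p\,dP\le\gamma$. Each $F\in\mathscr F_p$ induces a member of $\mathscr P$, for which we use the same symbol. The quantities $T(P)$, $\mu_P$, $\phi_P$ and $\sigma_P^2$ are defined as before. Put $D(P)=\sigma_*^2-\sigma_P^2$ and, when $P$ has bounded support,

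$$k_P=\int\phi_P^3\,dP-4\beta_P\sigma_P^2,\qquad \beta_P=\mu_P^{-1}\int w\phi_P\,dP.\tag{3}$$

Thus $k_P$ is the rate at which the efficient variance changes when $P$ is perturbed in the direction of its influence function; see (A1).

**Proposition 1.** *We have $\sigma_*^2=\max_{\mathscr P}\sigma_P^2>0$. The set $\mathscr L$ of maximisers is weakly compact. Its members satisfy $\int w^p\,dP=\gamma$ and are supported on a common bounded set. Hence*

$$k=\min_{P\in\mathscr L}|k_P|\tag{4}$$

*exists. If $\Delta$ or its complement has the form $[a,\infty)$ or $(a,\infty)$, then $k>0$.*

### 2·2. *Maximum risk*

Besides fixed values of $\kappa$ in (1), Goldenshluger & Faraggi (2000) consider the data-based value $\kappa_+=\sigma_{F_n}^2F_n(\Delta)/[T_n^2\{1-F_n(\Delta)\}]$.

Call $\hat T_n$ *uniformly asymptotically normal* if the Lévy distance between the law of $n^{1/2}\{\hat T_n-T(F)\}$ and $N(0,\sigma_F^2)$ tends to zero uniformly over $\mathscr F_p$.

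**Theorem 1.** *The estimator $T_n$ is uniformly asymptotically normal, and*

$$nR(T_n,F)\le\sigma_F^2+O(n^{-1/2})\tag{5}$$

*uniformly over $\mathscr F_p$. The maximum risks of $T_n$ and of $\tilde T_n$, with $\kappa$ fixed or $\kappa=\kappa_+$, are at least $\sigma_*^2/n-O(n^{-3/2})$.*

## 3. The shrinkage estimator

### 3·1. *Construction*

Fix $M\ge2w(x_0)$. For a law $P$ on $\mathscr Y$, let $P^M$ be obtained by moving all the mass on $\{w>M\}$ to the point $y_0=(w(x_0),I(x_0))$. Write $\hat P=F_n^M$.

Suppose that $k>0$. Fix a smooth function $\theta$ on $\mathbb R$ with $\theta(z)=1/z$ for $|z|\ge k/2$. For a smooth, compactly supported function $h$ on $\mathbb R$, define

$$\hat T_n=T_n-2k^2n^{-2/3}\,\theta(k_{\hat P})\,h\{n^{1/3}D(\hat P)\}.\tag{6}$$

Truncation enters only the correction, which acts when the estimated variance is within order $n^{-1/3}$ of the largest value that the model allows.

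### 3·2. *Attainable risks*

By a *profile* we mean a continuous function $r$ on $[0,\infty)$ that is nonnegative outside a bounded set. We ask for which profiles one can have

$$nR(\hat T_n,F)\le\sigma_F^2+n^{-1/3}r\{n^{1/3}D(F)\}+o(n^{-1/3}),\tag{7}$$

uniformly over $\mathscr F_p$. The answer is given by the inequality

$$\int_0^\infty\{4k^2(f')^2+rf^2\}\ge0\quad\text{for all }f\in C_c^1(0,\infty).\tag{8}$$

**Theorem 2.** *Let $p>2$, let Condition 1 hold, and suppose that $k>0$. Let $r$ be a profile.*

(i) *If (8) holds, then $h=h_n$ and $M=M_n$ can be chosen so that the estimator (6) satisfies (7) and $|\hat T_n-T_n|\le n^{-2/3}\log n$. In particular, it is uniformly asymptotically normal.*

(ii) *If (8) fails, then no sequence of estimators satisfies (7), even along a subsequence.*

The proof obtains $h$ as a smoothed logarithmic derivative of a solution of a linear differential equation.

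### 3·3. *Second-order minimaxity*

Let $\alpha_1=2{\cdot}338\ldots$ be the least positive zero of $\mathrm{Ai}(-t)$, where $\mathrm{Ai}$ is the Airy function. Let $\alpha_0=1{\cdot}986\ldots$ be the least positive zero of the solution of

$$\zeta''(t)=-t\zeta(t),\qquad\zeta(0)=1,\quad\zeta'(0)=0.$$

This is the equation of Greenhill's (1881) problem of a column buckling under its own weight.

**Theorem 3.** *Let $p>2$ and let Condition 1 hold.*

(i) *The minimax risk has the expansion (2).*

(ii) *Among sequences of estimators that satisfy $nR(\hat T_n,F)\le\sigma_F^2+o(n^{-1/3})$ uniformly over $\mathscr F_p$, the largest possible value of*

$$\limsup_{n\to\infty}\,n^{1/3}\Big\{\sigma_*^2-n\sup_{F\in\mathscr F_p}R(\hat T_n,F)\Big\}$$

*is $\alpha_0(2k)^{2/3}$, and it is attained as a limit.*

*In each part the optimum is attained by uniformly asymptotically normal estimators.*

Thus about 85% of the minimax gain is available without exceeding the efficient risk anywhere at this order. Moreover, by Theorem 1, both $T_n$ and $\tilde T_n$ need at least

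$$\{\alpha_1(2k)^{2/3}\sigma_*^{-2}+o(1)\}n^{2/3}$$

additional observations to match (2). When $k>0$, their deficiency in the sense of Hodges & Lehmann (1970), measured by maximum risk, is therefore infinite.

### 3·4. *Knowledge of the moment bound*

The estimator (6) depends on $\gamma$. This cannot be avoided if the gain is to hold uniformly in $\gamma$. In the next statement we display the dependence of the class and of $\sigma_*^2$ on $\gamma$.

**Proposition 2.** *Let $\varepsilon>0$, and let Condition 1 hold for every $\gamma$ in a nonempty open interval. For all large $n$, no single estimator satisfies*

$$n\sup_{F\in\mathscr F_p(\gamma)}R(\hat T_n,F)\le\sigma_*^2(\gamma)-\varepsilon n^{-1/3}$$

*for every $\gamma$ in that interval.*

### 3·5. *Two moments only*

When $p=2$, the largest variance may be approached only by sending some weight to infinity. The exponent then changes.

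**Theorem 4.** *Let $p=2$, let $w$ be continuous and scaled so that $w(c)=1$, and let $\Delta=[a,\infty)$ with $a>c$. Suppose that $v=\gamma-1>1/2$. There are constants $C_1,C_2>0$ such that, for large $n$,*

$$\frac vn-\frac{C_2}{n^{6/5}}\le\inf_{\hat T_n}\sup_{F\in\mathscr F_2}R(\hat T_n,F)\le\frac vn-\frac{C_1}{n^{6/5}}.$$

*The maximum risk of $T_n$ is $v/n+O(n^{-3/2})$. For a sufficiently small fixed $\varepsilon>0$, the upper bound is achieved by*

$$\hat T_n=T_n-\frac{\varepsilon\,\mathrm{sgn}(B)|B|^{1/2}}{\sum w(X_i)},\qquad B=\sum w(X_i)^2I(X_i)-nv.\tag{9}$$

## 4. An example

Take $p=3$, with $w$ continuous, $w(c)=1$ and $\Delta=[a,\infty)$ for some $a>c$. We show that, as $\gamma\to\infty$,

$$\sigma_*^2\sim7^{7/2}8^{-4}\gamma^{1/2},\qquad k\sim\tfrac{32}{7}\sigma_*^4.\tag{10}$$

The law with mass $(\gamma-1)(7\gamma)^{-3/2}$ at $((7\gamma)^{1/2},1)$ and the rest at $(1,0)$ has, asymptotically, the variance in (10). Since $\sigma_P^2\le\gamma^{1/2}\mu_P^{-3/2}$ by the Cauchy–Schwarz inequality, $\mu_P$ stays bounded for $P\in\mathscr L$.

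For such $P$, let $s$ be the integral of $w$ over $\{w>\gamma^{1/8}\}$, and put $l=\mu_P-s$ and $b=\{1-T(P)\}\mu_P$. For large $\gamma$ we have $b\le l$, $l\ge1-o(1)$ and

$$\sigma_P^2\le\gamma^{1/2}\frac{b^2s^{1/2}}{(l+s)^4}+\gamma^{1/4}.$$

On $\{0\le b\le l,\ l\ge1,\ s\ge0\}$ the fraction has its unique maximum at $b=l=1$, $s=1/7$. This proves the first relation, and shows that $\mu_P\to8/7$ and $T(P)\to1/8$. The weights outside $\Delta$ are bounded and $\int w^3dP=\gamma$, so

$$\int\phi_P^3\,dP\sim(7/8)^6\gamma\sim\tfrac{64}7\sigma_*^4,\qquad\beta_P\sim\tfrac87\sigma_*^2.$$

The second relation follows from (3).

For large $\gamma$, the ratio of the second term of (2) to the first is therefore about $10{\cdot}2\,(\sigma_*^2/n)^{1/3}$. This is about 10% even when the worst-case standard error is as small as $0{\cdot}001$.

## 5. Discussion

The results are asymptotic and concern squared error in an uncontaminated model. They do not say how large $n$ must be before the second-order term describes the risk well. Since (6) stays close to $T_n$, it shares the sensitivity of $T_n$ to gross errors.

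Two questions remain. Expansion (2) holds for every set satisfying Condition 1, but we have proved $k>0$ only for half-lines and their complements. For $p=2$ we have found the order of the gain but not its coefficient, and we make no claim of asymptotic efficiency for (9).

## Appendix

### *Proofs*

Constants $C$, and constants in $O(\cdot)$ terms, do not depend on $n$ or on the distribution in the class. We repeatedly use $w\ge w(c)>0$.

*Preliminaries.* The set $\mathscr P$ is convex and weakly compact. Both $T(P)$ and $\sigma_P^2$ are rational functions of the moments $\int w^jI\,dP$ and $\int w^j(1-I)\,dP$ $(j=1,2)$, with powers of $\mu_P$ as denominators. These moments are continuous on $\mathscr P$ because $p>2$. The quantity $k_P$ has the same form once $j=3$ is included. Differentiation gives the influence function of $\sigma_P^2$:

$$\chi_P=\phi_P^2-2\beta_P\phi_P-2\sigma_P^2w/\mu_P+\sigma_P^2,\qquad\int\chi_P\,dP=0,\quad\int\phi_P\chi_P\,dP=k_P,\tag{A1}$$

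the last identity being for laws with bounded support.

To pass from $\mathscr P$ back to $\mathscr F_p$, choose a countably valued measurable map $\iota_n:\mathscr Y\to(c,\infty)$ that preserves $I$ and changes $w$ by at most $1/n$. Put

$$G_n(P)=(1-n^{-1/2})P\circ\iota_n^{-1}+n^{-1/2}\delta_{x_0}.$$

Its $p$th moment is at most $(1-n^{-1/2})(\gamma^{1/p}+1/n)^p+n^{-1/2}w(x_0)^p$, so $G_n(P)\in\mathscr F_p$ for large $n$. Its $p$th moment, and its four moments with $j=1,2$, are within $O(n^{-1/2})$ of those of $P$. Hence $\sigma_*^2=\max_{\mathscr P}\sigma_P^2$. This maximum is positive, since Condition 1 provides a law with $0<T<1$.

**Lemma A1.** *There is a constant $C$ such that, for all $P\in\mathscr P$ and $M\ge2w(x_0)$,*

$$\gamma-\int w^p\,dP\le CD(P),\tag{A2}$$

$$\int_{w>M}w^p\,dP\le CD(P^M),\qquad|D(P)-D(P^M)|\le CM^{2-p}D(P^M).\tag{A3}$$

*Proof.* For (A2) it suffices to consider the compact set on which $\sigma_P^2\ge\sigma_*^2/2$. There $T(P)$ is bounded away from 0 and 1, because $\sigma_P^2$ vanishes when $T(P)\in\{0,1\}$. By (A1), $\chi_P\ge w^2/C-Cw$. As $w$ is unbounded, there is a fixed $y_1\in\mathscr Y$, with weight $w_1$, such that $\chi_P(y_1)\ge1$ throughout this set.

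By Taylor's theorem, the efficient variance of $(1-t)P+t\delta_{y_1}$ is at least $\sigma_P^2+t/2$ for $0\le t\le t_0$, where $t_0\in(0,1)$ does not depend on $P$. This mixture belongs to $\mathscr P$ when

$$t=\Big(\gamma-\int w^p\,dP\Big)\min(t_0/\gamma,\ w_1^{-p}).$$

Thus $t/2\le D(P)$, which gives (A2).

Next, $P^M\in\mathscr P$ and $\gamma-\int w^p\,dP^M\ge\frac12\int_{w>M}w^p\,dP$. Applying (A2) to $P^M$ gives the first part of (A3). The variance is a Lipschitz function of the four moments, so

$$|D(P)-D(P^M)|\le C\int_{w>M}w^2\,dP\le CM^{2-p}\int_{w>M}w^p\,dP.$$

This gives the second part. □

*Proof of Proposition* 1. The set $\mathscr L$ is closed, hence compact. Let $P\in\mathscr L$. By (A2), $\int w^pdP=\gamma$. If $M$ is so large that $CM^{2-p}<1$, then (A3) forces $D(P^M)=0$ and hence $P(w>M)=0$. So the supports are uniformly bounded and $k_P$ is continuous on $\mathscr L$.

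Complementing $\Delta$ only changes the sign of $k_P$, so let $\Delta$ be an upper half-line. We first show that $w$ is not constant under $P$. Otherwise $w=\gamma^{1/p}$ and $\sigma_P^2=T(P)\{1-T(P)\}$, and maximality forces $T(P)=1/2$. Then (A1) gives

$$\chi_P(y_0)=\tfrac14\{w(x_0)\gamma^{-1/p}-1\}^2>0.$$

Moving a little mass to $y_0$ would increase the variance within $\mathscr P$, a contradiction.

Let $E^*$ denote expectation under $w\,dP/\mu_P$. Every weight with $I=1$ is at least as large as every weight with $I=0$. Since the weights are not all equal,

$$b_P:=\int w^p\phi_P\,dP=T(P)\{1-T(P)\}\{E^*(w^p\mid I=1)-E^*(w^p\mid I=0)\}>0.$$

For small $s>0$, the law $(1-s\phi_P)\,dP$ lies in $\mathscr P$. By (A1) and (A2), $sb_P\le C\{sk_P+O(s^2)\}$. Thus $k_P>0$, and compactness gives $k>0$. □

*Proof of Theorem* 1. Write $w_i=w(X_i)$, $\xi_i=w_i\{I(X_i)-T(F)\}$ and $S=\sum w_i$, and let bars denote sample means. Then

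$$T_n-T(F)=\bar\phi_F(1+V),\qquad V=\mu_F/\bar w-1.$$

The variable $V$ is bounded and $|V|\le|\bar w-\mu_F|/w(c)$. Hence

$$\|V\|_2=O(n^{-1/2}),\quad\|V\|_4=O(n^{-1/4}),\quad E|T_n-T(F)-\bar\phi_F|=O(n^{-1}).\tag{A4}$$

Take any sequence in $\mathscr F_p$ along which $\sigma_F^2$ converges. The $p$th moments of $\phi_F$ are bounded, so $n^{1/2}\bar\phi_F$ has the corresponding normal limit, by Lyapunov's theorem, or by Chebyshev's inequality if the limiting variance is zero. With (A4) and a subsequence argument, this proves uniform asymptotic normality.

For (5), expand

$$R(T_n,F)=nE(\xi_1^2S^{-2})+n(n-1)E(\xi_1\xi_2S^{-2}).$$

The first term is at most

$$nE(\xi_1^2)\,E\{(S-w_1)^{-2}\}=\sigma_F^2/n+O(n^{-3/2}),$$

because $z^{-2}$ is Lipschitz on $[w(c),\infty)$. In the second term, since $E\xi_i=0$, we may replace $S^{-2}$ by

$$S^{-2}-(S-w_1)^{-2}-(S-w_2)^{-2}+(S-w_1-w_2)^{-2}.$$

This has absolute value at most $6w_1w_2\{(n-2)w(c)\}^{-4}$. As $|\xi_i|\le w_i$, the second term is $O(n^{-2})$, and (5) follows.

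Finally, take $F=G_n(P)$ with $P\in\mathscr L$. The weights are now uniformly bounded, so $\|\bar\phi_FV\|_2=O(n^{-1})$. Also $T_n\le CF_n(\Delta)$ and $\sigma_{F_n}^2\le CT_n$. For either choice of $\kappa$, when $0<F_n(\Delta)<1$,

$$|\tilde T_n-T_n|\le\frac{\kappa T_n\{1-F_n(\Delta)\}}{nF_n(\Delta)}\le\frac Cn.$$

Each estimator therefore has risk $\sigma_F^2/n+O(n^{-3/2})$ at this $F$, and $\sigma_F^2=\sigma_*^2+O(n^{-1/2})$. □

*Lower bound.* We use the van Trees inequality (Gill & Levit, 1995) in the following form. Let $P_s$ have densities that are affine in $s$, bounded, and bounded away from zero, with Fisher information $i(s)$. Let $\tau$ be continuously differentiable, and let $g$ be continuously differentiable and compactly supported in the parameter interval, with $\int g^2=1$. Every estimator $\hat\tau$ based on $n$ observations, randomised or not, satisfies

$$\int E_s\{\hat\tau-\tau(s)\}^2g(s)^2\,ds\ge\frac{(\int\tau'g^2)^2}{n\int ig^2+4\int(g')^2}.\tag{A5}$$

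**Lemma A2.** *Let $P\in\mathscr L$ and $f\in C_c^1(0,\infty)$, with $\int f^2=1$. For large $n$ there are distributions $G_{n,t}\in\mathscr F_p$ such that $n^{1/3}D(G_{n,t})\to|k_P|t$ uniformly on the support of $f$, and every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\int n^{1/3}\{nR(\hat T_n,G_{n,t})-\sigma^2_{G_{n,t}}\}f(t)^2\,dt\ge-4\int(f')^2.$$

*Proof.* Choose $e\in\{-1,1\}$ with $e\int w^p\phi_P\,dP\le0$, and put $dP_s=(1+es\phi_P)\,dP$. For small $s\ge0$ we have $P_s\in\mathscr P$. By (A1),

$$\sigma_{P_s}^2=\sigma_*^2+esk_P+O(s^2),$$

so maximality gives $ek_P=-|k_P|$. Direct calculation also gives

$$T(P_s)=T(P)+\frac{es\sigma_*^2}{1+es\beta_P},\qquad i(s)=\sigma_*^2-es\int\phi_P^3\,dP+O(s^2).$$

Set $G_{n,t}=G_n(P_s)$ with $s=n^{-1/3}t$. The assertion about $D(G_{n,t})$ follows.

A sample from $G_n(P_s)$ can be generated from a sample from $P_s$ without knowing $s$. We may therefore apply (A5) to $\tau(s)=T\{G_n(P_s)\}$. This is a ratio of affine functions whose coefficients are within $O(n^{-1/2})$ of those for $T(P_s)$. Hence, for $s=O(n^{-1/3})$,

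$$e\tau'(s)=\sigma_*^2(1-2es\beta_P)+O(n^{-1/2}).$$

Give $t$ the density $f^2$, and let $\bar s$ be the resulting mean of $s$. Multiplied by $n$, the right-hand side of (A5) equals

$$\sigma_*^2+e\bar s\Big(\int\phi_P^3\,dP-4\beta_P\sigma_*^2\Big)-4n^{-1/3}\int(f')^2+O(n^{-1/2}).$$

By (3), the first two terms sum to $\int\sigma_{G_{n,t}}^2f(t)^2dt+O(n^{-1/2})$. □

*Proof of Theorem* 2. For (ii), suppose that (7) holds along a subsequence. Apply Lemma A2 with $|k_P|=k$ to obtain

$$\int\{r(kt)f(t)^2+4f'(t)^2\}\,dt\ge0.$$

The substitution $x=kt$ gives (8).

For (i), fix $\varepsilon>0$. We proceed in four steps.

*Step* 1: *choice of $h$.* We construct a smooth, compactly supported $h$ such that

$$4k^2(h^2+h')\le r+\varepsilon\quad\text{on }[0,\infty).\tag{A6}$$

Put $q=r/(4k^2)$, extended by $q(0)$ to the negative axis, and $\eta=\varepsilon/(8k^2)$. Choose $L$ with $\pi^2/L^2<\eta$ and $q\ge0$ on $[L/2,\infty)$. Solve

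$$\psi''=(q+\eta)\psi,\qquad\psi(L)=1,\quad\psi'(L)=0.$$

Suppose that $\psi(z)=0$ for some $z\in[0,L)$, and write $\mathscr E(f)=\int_z^L\{(f')^2+qf^2\}$. Integration by parts gives $\mathscr E(\psi)=-\eta\int_z^L\psi^2$. With $\omega(x)=\pi(x-L/2)_+/L$,

$$\mathscr E(\psi\cos\omega)+\mathscr E(\psi\sin\omega)=\mathscr E(\psi)+\int_z^L(\omega')^2\psi^2<0.$$

The function $\psi\cos\omega$ is Lipschitz and vanishes at $z$ and $L$, so the first term on the left is nonnegative by (8) and approximation. The second is nonnegative because $q\ge0$ wherever $\sin\omega\ne0$. This contradiction shows that $\psi>0$ on $[-\delta,L]$ for some $\delta>0$.

Set $h_0=\psi'/\psi$ on $[-\delta,L]$ and $h_0=0$ on $[L,\infty)$, and extend $h_0$ to a compactly supported Lipschitz function. Then $h_0^2+h_0'\le q+\eta$ almost everywhere on $(-\delta,\infty)$. Let $h$ be the convolution of $h_0$ with a smooth probability density supported sufficiently near zero. Jensen's inequality, and uniform continuity of $q$ on compact sets, give (A6). With $K=L+1$, we have $h=0$ on $[K,\infty)$ and $r\ge0$ on $[K/2,\infty)$.

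*Step* 2: *choice of $M$.* For $F\in\mathscr F_p$, write

$$Q=F^M,\qquad x=n^{1/3}D(F),\qquad z=n^{1/3}D(Q).$$

By (A3), $|x-z|\le CM^{2-p}z$. Fix $M$ so large that $|x-z|\le z/2$ always, and $|r(x)-r(z)|\le\varepsilon$ whenever $z\le K$. Constants may now depend on $h$ and $M$.

*Step* 3: *expansion of the risk.* Write (6) as $\hat T_n=T_n-n^{-2/3}U$. Then

$$n^{4/3}\{R(\hat T_n,F)-R(T_n,F)\}=EU^2-2n^{2/3}E[\{T_n-T(F)\}U].\tag{A7}$$

The variable $U$ is a smooth function of six sample means of bounded variables, whose expectations are the corresponding moments of $Q$. On the compact convex set of moment vectors of laws on $\mathscr Y\cap\{w\le M\}$, this function is bounded and has second derivatives of order $n^{2/3}$. The centred sample means have $L^4$ norm $O(n^{-1/2})$. Taylor's theorem gives

$$U=2k^2\theta(k_Q)\{h(z)-n^{1/3}h'(z)\bar\chi\}+U_1,\qquad\|U_1\|_2=O(n^{-1/3}),$$

where $\bar\chi=\int\chi_Q\,d\hat P$. The linear term arising from $\theta$ has norm $O(n^{-1/2})$ and is included in $U_1$.

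Let $Y=(w(X_1),I(X_1))$, let $Y^M$ be its truncated version, and put $k'=E\{\phi_F(Y)\chi_Q(Y^M)\}$. Since $\|\bar\chi\|_4=O(n^{-1/2})$, (A4) and Hölder's inequality give

$$E\{T_n-T(F)\}=O(n^{-1}),\qquad nE[\{T_n-T(F)\}\bar\chi]=k'+O(n^{-1/4}).$$

Also $\|T_n-T(F)\|_2=O(n^{-1/2})$. Consequently (A7) equals

$$4k^4\theta(k_Q)^2h(z)^2+4k^2\theta(k_Q)k'h'(z)+O(n^{-1/6}),\tag{A8}$$

uniformly in $F$.

*Step* 4: *conclusion.* If $z>K$, the first two terms of (A8) vanish and $r(x)\ge0$.

If $z\le K$, then (A3) gives $\int_{w>M}w^pdF=O(n^{-1/3})$. Hence $E|\phi_F(Y)-\phi_Q(Y^M)|=O(n^{-1/3})$, and (A1) gives $k'=k_Q+O(n^{-1/3})$. Moreover $D(Q)\le Kn^{-1/3}$, so every weak limit of such laws $Q$ belongs to $\mathscr L$. Their supports are uniformly bounded, and compactness gives $|k_Q|\ge k-o(1)$ uniformly. Thus $\theta(k_Q)=1/k_Q$ for large $n$, and (A8) is at most

$$4k^2\{h(z)^2+h'(z)\}+o(1)\le r(x)+2\varepsilon+o(1).$$

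Combining both cases with (5), we obtain

$$\sup_{F\in\mathscr F_p}\big[n^{1/3}\{nR(\hat T_n,F)-\sigma_F^2\}-r(x)\big]\le3\varepsilon,\qquad|U|\le\log n,$$

for all large $n$. For $\varepsilon=1/j$, choose increasing integers $n_j$ beyond which these inequalities hold. Use the $j$th estimator for $n_j\le n<n_{j+1}$, and take $h=0$ for $n<n_1$. This proves (7). Uniform asymptotic normality follows from Theorem 1. □

*Proof of Theorem* 3. Suppose that $k>0$. For $\alpha>0$, consider the profiles

$$r_1(x)=x-\alpha(2k)^{2/3},\qquad r_0(x)=\min\{0,r_1(x)\}.$$

With $r=r_1$, (7) says that $n\sup R\le\sigma_*^2-\alpha(2k)^{2/3}n^{-1/3}+o(n^{-1/3})$. With $r=r_0$, it adds the constraint in part (ii). By Theorem 2, it suffices to show that $r_j$ satisfies (8) for $\alpha=\alpha_j$ and fails it for $\alpha>\alpha_j$.

After rescaling, (8) reads $\int\{(f')^2+qf^2\}\ge0$, where $q(t)=t-\alpha$ or $q(t)=\min(0,t-\alpha)$. At $\alpha=\alpha_j$, take respectively

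$$\psi(t)=\mathrm{Ai}(t-\alpha_1),\qquad\psi(t)=\zeta\{(\alpha_0-t)_+\}.$$

Each function is bounded, is positive on $(0,\infty)$, vanishes at zero and solves $\psi''=q\psi$. Integration by parts gives

$$\int\{(f')^2+qf^2\}=\int\psi^2\{(f/\psi)'\}^2\ge0.$$

The same identity holds for $f_L(t)=\psi(t)(1-t/L)_+$, for which its value is $L^{-2}\int_0^L\psi^2\to0$. Replacing $\alpha_j$ by a larger number lowers this value by an amount bounded away from zero as $L\to\infty$. Approximating $f_L$ by members of $C_c^1(0,\infty)$ shows that (8) then fails.

If $k=0$, apply Lemma A2 with $k_P=0$ and $\int(f')^2$ arbitrarily small. It shows that the minimax risk is at least $\sigma_*^2/n-o(n^{-4/3})$. By Theorem 1, $T_n$ attains both optima. □

*Proof of Proposition* 2. The function $\sigma_*^2(\gamma)$ is nondecreasing, so it is differentiable at some $\gamma$ in the interval. For this $\gamma$, take $P$, $P_s$ and $G_{n,t}$ as in Lemma A2. The function

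$$s\mapsto\sigma_*^2\Big(\int w^p\,dP_s\Big)-\sigma_{P_s}^2$$

is nonnegative for small $s$ of either sign and vanishes at zero. Its derivative at zero therefore vanishes. With $\gamma_{n,t}=\int w^p\,dG_{n,t}$, it follows that

$$\sigma_*^2(\gamma_{n,t})-\sigma_{G_{n,t}}^2=o(n^{-1/3}),$$

uniformly for bounded $t$. If the stated inequality held for infinitely many $n$, we could apply it at $\gamma_{n,t}$. Lemma A2 would then give $\varepsilon\le4\int(f')^2$, which is false for a sufficiently spread out $f$. □

*Proof of Theorem* 4. Write $T=T(F)$, $u=wI$ and $\xi=w(I-T)$, and put

$$m_1=Eu^2,\qquad m_0=E\{w^2(1-I)\},\qquad d=T+|v-m_1|.$$

We first show that, for some $\delta>0$,

$$E\xi^2\le v-\delta d\qquad(F\in\mathscr F_2).\tag{A9}$$

We have $E\xi^2=(1-T)^2m_1+T^2m_0$ and $m_0+m_1\le1+v$. Since $w\ge1$, also $m_0\ge1-T$ and $m_1\ge T$. Thus $b=v+T-m_1$ is nonnegative, and

$$E\xi^2\le v-T\{2v-1-(v-1)T\}-(1-2T)b.$$

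The expression in braces is bounded away from zero on $[0,1/2]$. Since $d\le2T+b$, this proves (A9) for $T\le1/4$. As $d$ is bounded, it also covers $1/4\le T\le1/2$. For $T\ge1/2$, the symmetric calculation gives $v-E\xi^2\ge(1-T)/C$. In addition $m_0\le w(a)(1-T)\gamma^{1/2}$, so $E\xi^2\le C(1-T)$. Together these bound $v-E\xi^2$ away from zero, which completes (A9).

Let $Z=\sum\xi_i$ and $\rho(z)=\mathrm{sgn}(z)|z|^{1/2}$. The error of (9) is $\{Z-\varepsilon\rho(B)\}/S$, and $S\ge n$. Therefore

$$n^2R(\hat T_n,F)\le nE\xi^2-2\varepsilon E\{Z\rho(B)\}+\varepsilon^2E|B|.\tag{A10}$$

Define

$$s=E|B|+\gamma,\qquad H=nE\{u^3(s+u^2)^{-1/2}\}.$$

The variable $B'=B-u_1^2$ is independent of $X_1$ and has $E|B'|\le s$. For $t>0$,

$$\rho(z+t)-\rho(z)\ge\tfrac12t(|z|+t)^{-1/2}.$$

Using $E\xi_1=0$ and then Jensen's inequality, we obtain

$$E\{Z\rho(B)\}=n(1-T)E[u_1\{\rho(B'+u_1^2)-\rho(B')\}]\ge\tfrac12(1-T)H.\tag{A11}$$

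Splitting the summands of $B$ according to whether $u_i^2\le s$ gives

$$E|B-EB|\le\{nE(u^4;u^2\le s)\}^{1/2}+2nE(u^2;u^2>s)\le(2sH)^{1/2}+3H.$$

Since $|EB|\le nd$, it follows that $s\le C(1+nd+H)$. Also $TH\le\gamma nd$. Substituting these bounds, (A9) and (A11) into (A10), with $\varepsilon$ small, yields

$$n^2R(\hat T_n,F)\le nv-\delta'(nd+H+s)+C$$

for some $\delta'>0$.

If $nd\ge n^{4/5}$ or $s\ge n^{4/5}$, this is the required upper bound. Otherwise $Eu=T\mu_F\le Cn^{-1/5}$, and $m_1\ge v/2$ for large $n$. The Cauchy–Schwarz inequality then gives

$$H\ge\frac{nm_1^2}{E\{u(s+u^2)^{1/2}\}}\ge\frac{nm_1^2}{s^{1/2}Eu+m_1}\ge\frac{n^{4/5}}C,$$

and the upper bound again follows.

For the lower bound, choose a point of $(c,a)$ with weight $w_0\le1+1/n$, and a point of $\Delta$ with weight $W=n^{1/5}$. Give them masses $1-q$ and $q$, where

$$(1-1/W)q_0\le q\le q_0=(\gamma-w_0^2)/W^2.$$

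These distributions belong to $\mathscr F_2$, and

$$dT/dq=W\{1+O(1/W)\},\qquad i(q)=v^{-1}W^2\{1+O(1/W)\}.$$

A fixed smooth prior rescaled to this interval has $\int(g')^2=O(W^6)=O(nW)$. By (A5), the minimax risk is at least $(v/n)\{1-O(1/W)\}$.

Finally, (A9) and (A10) with $\varepsilon=0$ give $R(T_n,F)\le v/n$. Bounding $S^{-2}$ below by its tangent at $n\mu_F$ gives, for bounded weights,

$$nR(T_n,F)\ge\sigma_F^2-\frac{2E(\xi^2w)}{n\mu_F^3}.$$

For the two-point law with $W=n^{1/2}$ and $q=q_0$, the right-hand side is $v-O(n^{-1/2})$. □
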